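\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\tp}{^\top}
\newcommand{\proj}{\mathrm{proj}_{\ZZ}}
\newcommand{\dist}{\mathrm{dist}_{\ZZ}}

\title{Gradient Orthogonality Without the Hessian:\\
A Short Proof for the Zero-Loss Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One explanation of grokking is that, once the training data are fitted, weight
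decay moves the network along the zero-loss manifold while the loss only holds
it close. The main theorem of \citet{musat} supports this picture: the cosine
between the loss gradient and any tangent direction is at most a constant times
the distance to the manifold. The original proof expands the gradient around
the manifold and analyzes the Hessian. In this paper, we prove the same theorem,
under the same assumptions, by comparing two vectors: the residual
backpropagated at the current parameters, and the same residual backpropagated
at the nearest zero-loss point. The argument takes a few lines and covers all
distances at once. It also gives an explicit constant, which cannot be lowered
in general, and an inequality valid for every differentiable loss on the
network outputs.
\end{abstract}

\section{Introduction}

A neural network can fit its training set long before it performs well on test
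data. This delay is known as \emph{grokking} \citep{power}, and experiments tie
it closely to weight decay \citep{omnigrok}.

\citet{musat} describes the delay as a slow minimization of the weight norm over
the set $\ZZ$ of parameters with zero training loss. For this description to
make sense, the loss gradient should point across $\ZZ$ rather than along it.
The main result of that paper, the \emph{Gradient Orthogonality} theorem
(Theorem~4.14 there), shows that this is true up to an error linear in the
distance to $\ZZ$.

The original proof (Appendix~C there) has several stages. It computes the
Hessian of the loss and identifies its kernel with the tangent space, using the
inverse function theorem. It shows that the displacement from the nearest point
of $\ZZ$ is a normal vector. It then expands the gradient along this vector,
bounds the remainder uniformly, and treats near and distant points separately.
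We show that all of these stages can be dropped.

\section{Our Contributions}

We address two questions:
\begin{enumerate}[label=\textbf{Q\arabic*.},nosep]
  \item Can gradient orthogonality be proved without a second-order analysis of
        the loss?
  \item Which properties of the network and of the loss determine the constant?
\end{enumerate}

\medskip
Section~\ref{sec:main} settles \textbf{Q1} with a complete proof that uses the
chain rule, two constants obtained by compactness, and the Cauchy--Schwarz
inequality.

Section~\ref{sec:constant} settles \textbf{Q2}. The bound is governed by the
Lipschitz constant of the network Jacobian divided by its least singular value,
and the form of the loss plays no part. The proof of the main theorem does not
depend on this section.

\paragraph{Related Work.}
The theorem is due to \citet{musat}, whose proof is the only earlier one we
know. Among neighboring results, \citet[Theorem~7]{chen} shows, with three
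derivatives and a Taylor expansion, that least-squares gradient flow reaches the
solution manifold from a normal direction. \citet[Lemma~2.14]{rebjock} show that,
under the Polyak--{\L}ojasiewicz condition, the gradient aligns locally with the
dominant eigenvectors of the Hessian. \citet{boursier} study whole trajectories
and prove convergence to a norm-decreasing Riemannian flow as the weight decay
vanishes.

Our ingredients are classical. Writing the gradient as a transposed Jacobian
times a residual, and controlling that Jacobian by a Lipschitz constant and a
least singular value, is standard in the theory of over-parametrized models
\citep{oymak,liu}. Our final inequality is a single-vector form of the
perturbation bounds for the range of a matrix \citep{wedin,stewart}. We derive it
from an identity that appears, in an equivalent form, as the symmetry lemma of
\citet{axler}. Our contribution is to observe that these elementary facts already
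give the whole theorem. None of the cited results is assumed below.

\section{Intuition from a Toy Model}

\subsection{A Single Output}

Take the landscape $\Loss(w_1,w_2)=(w_2-w_1^2)^2$, which \citet{musat} uses to
illustrate the theorem. At $\theta=(w_1,w_2)$, the gradient is the scalar
$2(w_2-w_1^2)$ times the vector $(-2w_1,1)$. At a zero-loss point
$\phi=(a,a^2)$, the vector $v=(1,2a)$ is tangent to $\ZZ$. For
$\theta\notin\ZZ$, the scalar cancels from the cosine:
\[
  \big|\cos\angle\big(v,\nabla\Loss(\theta)\big)\big|
  =\frac{2\,|w_1-a|}{\sqrt{1+4a^2}\,\sqrt{1+4w_1^2}}
  \le 2\,\|\theta-\phi\|.
\]

\paragraph{Interpretation.}
The gradient vanishes on $\ZZ$, so its direction near $\ZZ$ seems to call for a
Taylor expansion. But it vanishes only because the residual does, and the size of
the residual has no effect on the angle.

\subsection{Many Outputs}

With many outputs, the residual is a vector whose direction depends on how we
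approach $\ZZ$. We therefore \emph{freeze the residual} at $\theta$ and move only
the Jacobian from $\theta$ to $\phi$. This turns the gradient into an exactly
normal vector. The length of this vector is bounded below, and the change is
bounded above, by multiples of the residual norm, which cancels again.

\section{Orthogonality from a Frozen Residual}
\label{sec:main}

\subsection{Architecture}

We keep the notation of \citet{musat}. A network $f(\theta,x)\in\R^m$ with
parameters $\theta\in\R^d$ is trained on samples $(x_i,y_i)_{i\le k}$. Stack the
outputs $f(\theta,x_i)$ into $\FF(\theta)\in\R^{km}$ and the targets into
$y\in\R^{km}$, and let $J(\theta)\in\R^{km\times d}$ be the Jacobian of $\FF$.
The loss and its gradient are
\begin{equation}
  \Loss(\theta)=\|\FF(\theta)-y\|^2,
  \qquad
  \nabla\Loss(\theta)=2\,J(\theta)\tp\big(\FF(\theta)-y\big).
\end{equation}
Vectors carry the Euclidean norm and matrices the operator norm.

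\subsection{Theoretical Setup}

The following assumptions are those of \citet{musat}. The other two assumptions
made there, gradient flow and vanishing weight decay, concern training and do not
enter the theorem.

\begin{assumption}[Over-Parametrization]
The dimensions satisfy $d\ge km$.
\end{assumption}

\begin{assumption}[Smooth Network]
\label{as:smooth}
The network, and hence $\FF$, is of class $C^{d-km+1}$.
\end{assumption}

\begin{assumption}[Perfect Memorization]
The closed set $\ZZ=\Loss^{-1}(0)=\FF^{-1}(y)$ is nonempty.
\end{assumption}

\subsection{Loss Gradient Orthogonality}

\begin{definition}[Singular Points]
Let $\sigma(\phi)=\min_{\|u\|=1}\|J(\phi)\tp u\|$. The point $\phi$ is singular
if $\operatorname{rank}J(\phi)<km$, or equivalently if $\sigma(\phi)=0$.
\end{definition}

\begin{definition}[Tangent Space]
For $\phi\in\ZZ$, the set $T_\phi$ consists of the velocities $s'(0)$ of smooth
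curves $s:\R\to\ZZ$ with $s(0)=\phi$.
\end{definition}

\begin{definition}[Projection and Distance]
We write $\proj(\theta)$ for a point of $\ZZ$ nearest to $\theta$, with ties
broken arbitrarily, and set $\dist(\theta)=\|\theta-\proj(\theta)\|$.
\end{definition}

As in the original statement, the inequality below concerns pairs for which the
angle is defined, that is, $v\ne0$ and $\nabla\Loss(\theta)\ne0$.

\begin{theorem}[Gradient Orthogonality; \citealp{musat}]
\label{thm:main}
Suppose that $S\subset\R^d$ is compact, that $\proj(S)\subseteq S$, and that no
point of $S\cap\ZZ$ is singular. Then some $C>0$ satisfies
\begin{equation}
  \label{eq:main}
  \big|\cos\angle\big(v,\nabla\Loss(\theta)\big)\big| < C\,\dist(\theta)
\end{equation}
for every $\theta\in S\setminus\ZZ$ and every $v\in T_{\proj(\theta)}$.
\end{theorem}

\begin{proof}
Since $\FF$ is constant along curves in $\ZZ$, the chain rule gives $J(\phi)v=0$
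for $v\in T_\phi$. If $d=km$, this forces $v=0$ at every non-singular $\phi$, and
there is nothing to prove. So assume $d>km$ and $S\ne\varnothing$. Then $J$ is
$C^1$ by Assumption~\ref{as:smooth}, hence Lipschitz on a closed ball containing
$S$. Let $K$ be a Lipschitz constant of $J$ on $S$. The continuous function
$\sigma$ has a minimum $\sigma_S>0$ on the nonempty compact set $S\cap\ZZ$.

Fix $\theta\in S\setminus\ZZ$, its projection $\phi\in S\cap\ZZ$, and a unit
vector $v\in T_\phi$. With $r=2(\FF(\theta)-y)\ne0$, compare
\[
  g=J(\theta)\tp r=\nabla\Loss(\theta)
  \qquad\text{and}\qquad
  h=J(\phi)\tp r .
\]
From $J(\phi)v=0$ and the definitions of $\sigma_S$ and $K$,
\begin{equation}
  \label{eq:facts}
  v\tp h=0,
  \qquad
  \|h\|\ge\sigma_S\,\|r\|,
  \qquad
  \|g-h\|\le K\,\dist(\theta)\,\|r\| .
\end{equation}
Exchanging the lengths of two vectors preserves the distance between them:
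\[
  w=\frac{\|h\|}{\|g\|}\,g-\frac{\|g\|}{\|h\|}\,h
  \qquad\text{has}\qquad
  \|w\|^2=\|h\|^2-2\,g\tp h+\|g\|^2=\|g-h\|^2 .
\]
By \eqref{eq:facts} and the Cauchy--Schwarz inequality,
\begin{equation}
  \label{eq:chain}
  \frac{|v\tp g|}{\|g\|}
  \;=\;\frac{|v\tp w|}{\|h\|}
  \;\le\;\frac{\|g-h\|}{\|h\|}
  \;\le\;\frac{K}{\sigma_S}\,\dist(\theta).
\end{equation}
Since $\dist(\theta)>0$, every $C>K/\sigma_S$ satisfies \eqref{eq:main}.
\end{proof}

\begin{remark}
The condition $\nabla\Loss(\theta)\ne0$ holds automatically near $\ZZ$. Indeed,
\eqref{eq:facts} does not use it and gives
$\|g\|\ge(\sigma_S-K\,\dist(\theta))\,\|r\|$. This is positive for every
$\theta\in S\setminus\ZZ$ with $K\,\dist(\theta)<\sigma_S$.
\end{remark}

\begin{remark}
The original proof bounds $\|\nabla\Loss(\theta)\|$ from below by a multiple of
$\dist(\theta)$. This is why it needs the displacement to be normal and the
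Hessian to be injective on normal vectors. Our proof never compares the size of
the gradient, or of the residual, with the distance. It needs only the easy
inclusion $T_\phi\subseteq\ker J(\phi)$, and it does not use that $\ZZ$ is a
manifold.
\end{remark}

\section{What Determines the Constant}
\label{sec:constant}

\subsection{Other Losses}

The proof uses neither the formula for $r$ nor the fact that $\phi$ is a nearest
point. It therefore gives a more general statement.

\begin{theorem}[Orthogonality for Any Loss]
\label{thm:general}
Let $\ell:\R^{km}\to\R$ be differentiable. Let $\theta,\phi\in\R^d$, with $\phi$
non-singular and $\nabla(\ell\circ\FF)(\theta)\ne0$. Then every nonzero
$v\in\ker J(\phi)$ satisfies
\begin{equation}
  \big|\cos\angle\big(v,\nabla(\ell\circ\FF)(\theta)\big)\big|
  \le\frac{\|J(\theta)-J(\phi)\|}{\sigma(\phi)} .
\end{equation}
\end{theorem}

\begin{proof}
Take $\|v\|=1$ and $r=\nabla\ell(\FF(\theta))$, and define $g$, $h$ and $w$ as
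before. Then $g=\nabla(\ell\circ\FF)(\theta)$, so $r\ne0$. We have $v\tp h=0$,
$\|h\|\ge\sigma(\phi)\|r\|$ and $\|g-h\|\le\|J(\theta)-J(\phi)\|\,\|r\|$. The
first two steps of \eqref{eq:chain} give the claim.
\end{proof}

For example, the cross-entropy gradient is nearly orthogonal to any nearby
non-singular level set of the logits, with the same bound as the squared-error
gradient.

\subsection{Sharpness}

A two-layer linear network with two weights shows that the short proof loses
nothing in the worst case.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $\FF(w_1,w_2)=w_1w_2$ and $y=0$.
\begin{enumerate}[label=(\roman*),nosep]
  \item For each $b>0$, there is a set $S$ as in Theorem~\ref{thm:main}, with
        $K=1$ and $\sigma_S=b$, on which \eqref{eq:main} fails for every
        $C<K/\sigma_S$.
  \item There is a compact set $S$ with $\proj(S)\subseteq S$, containing a
        single singular point, on which \eqref{eq:main} fails for every $C$.
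\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
For small $t>0$, the point $(b,t)$ lies at distance $t$ from $\ZZ$, and the cosine
there is $t/\sqrt{b^2+t^2}$. Letting $t\to0$ gives (i), and letting $b=2t\to0$
gives (ii). Appendix~\ref{app:sharp} contains the details.
\end{proof}

\section{Conclusion}

Gradient orthogonality follows from a first-order fact: the loss gradient is a
combination of the rows of the Jacobian, and the same combination taken at a
zero-loss point is exactly normal to $\ZZ$. Comparing the two vectors proves the
theorem of \citet{musat} in full, for every constant above $K/\sigma_S$.

\paragraph{Limitations.}
Like the original, Theorem~\ref{thm:main} describes the loss landscape and does
not by itself establish convergence of training to a norm-minimizing flow; for
such a result, see \citet{boursier}. The linear rate relies on a Lipschitz
Jacobian, which ReLU networks lack across activation boundaries. Cross-entropy
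with one-hot targets has no zero-loss points, so in that case
Theorem~\ref{thm:general} is a statement about level sets of the logits.

\begin{thebibliography}{99}

\bibitem[Axler et~al.(2001)]{axler}
S.~Axler, P.~Bourdon, and W.~Ramey.
\emph{Harmonic Function Theory}, 2nd edition. Springer, 2001.

\bibitem[Boursier et~al.(2025)]{boursier}
E.~Boursier, S.~Pesme, and R.-A. Dragomir.
A theoretical framework for grokking: Interpolation followed by Riemannian norm
minimisation. In \emph{Advances in Neural Information Processing Systems}, 2025.
arXiv:2505.20172.

\bibitem[Chen(2020)]{chen}
Y.-C. Chen.
Solution manifold and its statistical applications. arXiv:2002.05297, 2020.

\bibitem[Liu et~al.(2022)]{liu}
C.~Liu, L.~Zhu, and M.~Belkin.
Loss landscapes and optimization in over-parameterized non-linear systems and
neural networks. \emph{Applied and Computational Harmonic Analysis},
59:85--116, 2022.

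\bibitem[Liu et~al.(2023)]{omnigrok}
Z.~Liu, E.~J. Michaud, and M.~Tegmark.
Omnigrok: Grokking beyond algorithmic data. In \emph{International Conference on
Learning Representations}, 2023. arXiv:2210.01117.

\bibitem[Musat(2025)]{musat}
T.~Musat.
The geometry of grokking: Norm minimization on the zero-loss manifold.
arXiv:2511.01938, 2025.

\bibitem[Oymak and Soltanolkotabi(2019)]{oymak}
S.~Oymak and M.~Soltanolkotabi.
Overparameterized nonlinear learning: Gradient descent takes the shortest path?
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Power et~al.(2022)]{power}
A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin, and V.~Misra.
Grokking: Generalization beyond overfitting on small algorithmic datasets.
arXiv:2201.02177, 2022.

\bibitem[Rebjock and Boumal(2023)]{rebjock}
Q.~Rebjock and N.~Boumal.
Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$
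functions. arXiv:2303.00096, 2023.

\bibitem[Stewart(1977)]{stewart}
G.~W. Stewart.
On the perturbation of pseudo-inverses, projections and linear least squares
problems. \emph{SIAM Review}, 19(4):634--662, 1977.

\bibitem[Wedin(1973)]{wedin}
P.-{\AA}. Wedin.
Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:sharp} (Sharpness)}
\label{app:sharp}

\begin{proof}
Here $d=2$, $k=m=1$, and $\ZZ$ is the union of the coordinate axes. The Jacobian
$J(w_1,w_2)=(w_2,w_1)$ has Lipschitz constant $K=1$. Since
$\sigma(\phi)=\|\phi\|$, the origin is the only singular point.

Let $\theta=(b,t)$ with $0<2t\le b$. Its unique nearest point in $\ZZ$ is
$(b,0)$, where $v=(1,0)$ is tangent. Since $\nabla\Loss(\theta)=2bt\,(t,b)$ and
$\dist(\theta)=t$,
\begin{equation}
  \label{eq:ratio}
  \frac{\big|\cos\angle\big(v,\nabla\Loss(\theta)\big)\big|}{\dist(\theta)}
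  =\frac{1}{\sqrt{b^2+t^2}} .
\end{equation}

\emph{Part (i).} The segment $S=\{b\}\times[0,b/2]$ is compact, and
$\proj(S)=S\cap\ZZ=\{(b,0)\}$. Hence $\sigma_S=b$. As $t\to0$, the ratio
\eqref{eq:ratio} tends to $1/b=K/\sigma_S$, so it eventually exceeds any smaller
$C$.

\emph{Part (ii).} The triangle $S=\{(b,t):0\le 2t\le b\le1\}$ is compact and
contains the projection $(b,0)$ of each of its points. Its only singular point is
the origin. Along $b=2t$, the ratio \eqref{eq:ratio} equals $1/(\sqrt5\,t)$, which
is unbounded as $t\to0$.
\end{proof}

\end{document}
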